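# TIME-PARALLEL ITERATIONS FOR THE PARABOLIC SIGNORINI PROBLEM: SHARP BOUNDS FOR LINEAR COUPLING CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Chen solve a finite difference version of the parabolic Signorini problem on the unit square by alternating two steps: a sweep of static complementarity problems, solved at all times in parallel, and a linear heat equation. We ask how much can be gained by coupling these steps differently. Let $\tau=cT/\Delta x^2$, with fixed diffusion coefficient $c$ and final time $T$, and let $L=\log(1/\varepsilon)$, where $\varepsilon$ is the required worst-case error reduction. With exact time integration, as $L\to\infty$ and $L/\tau\to0$, the original iteration needs asymptotically $2\sqrt{\tau L}$ sweeps. An explicit sequence of Robin conditions reduces this to $2\cdot3^{-3/4}\tau^{1/4}L^{3/4}$. No consistent linear coupling chosen independently of the obstacle improves even the constant, although it may be nonlocal in space and time and use all previous iterates. For $J$ implicit Euler steps, with $L\to\infty$ and $L=o(\min\{J,\tau\})$, the optimal number of sweeps in the same class has order $\min\{J,\tau\}^{1/4}L^{3/4}$.

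**Key words.** parabolic Signorini problem, dynamic complementarity problems, parallel computation, transmission conditions, lower bounds

**AMS subject classifications.** 65M55, 65M12, 65K15, 65Y05

## 1. Introduction.

This paper concerns the time-parallel solution of the parabolic Signorini problem

$$\partial_tV=c\Delta V\ \text{ in }(0,1)^2\times(0,T),\qquad 0\le V-\psi\perp\partial_\nu V\ge0\ \text{ on }x_1=0,\tag{1.1}$$

with initial data and with Dirichlet data on the other three sides. We use the discretization of Wu and Chen [16, (4.5)–(4.6)]. Let $\Delta x=1/(Q+1)$, and let $V_i(t)\in\mathbb R^Q$ contain the values on the line $x_1=i\Delta x$. Put $D=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{Q\times Q}$ and $H=I+D/2$. We measure time in units of $\Delta x^2/c$, so that the final time becomes $\tau=cT/\Delta x^2$. The result is the differential linear complementarity problem

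$$\dot V_i=V_{i-1}-2V_i+V_{i+1}-DV_i,\quad V_i(0)=0\quad(1\le i\le Q),\qquad V_{Q+1}=0,\tag{1.2a}$$

$$0\le V_0-\psi\perp\partial V\ge0,\qquad\text{where }\partial V:=HV_0-V_1.\tag{1.2b}$$

Nonzero initial and Dirichlet data reduce to this case by subtracting the solution of the linear problem with zero flux at $x_1=0$.

A time-stepping method solves one linear complementarity problem (LCP) after another. The algorithm of [16] instead starts from a guess $V^0$ on the whole time interval and iterates

$$0\le V_0^k-\psi\perp HV_0^k-V_1^{k-1}\ge0,\qquad V^k\text{ solves (1.2a)}.\tag{1.3}$$

The LCPs at different times are independent, and the heat equation can be solved in parallel by Laplace inversion. We call one round of simultaneous LCP solves a *sweep*. The error bound of [16] has the form $(C\tau)^k/k!$ and is informative only after order $\Delta x^{-2}$ sweeps. The experiments in [16, section 4.2.2] show a dependence on the mesh, which is left unexplained there. A nonlinear extension of the iteration is studied in [17].

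In Schwarz waveform relaxation for linear problems, slow convergence is cured by better transmission conditions. Robin conditions improve on Dirichlet conditions, higher order conditions improve on Robin conditions, and nonlocal conditions give convergence in finitely many steps [2, 6]. Robin parameters that depend on the iteration count and the time window are derived in [1]. This suggests the question: *what is the best transmission condition between the two steps of* (1.3)? We show that here the improvement stops at Robin conditions.

To state the results, let $|\cdot|$ be the Euclidean norm. For a grid function, $|V|$ refers to the interior part $(V_1,\dots,V_Q)$. Put $\|V\|=\Delta x\max_t|V(t)|$, and let $\|V\|_\infty$ be the maximum modulus over all nodes and times. The *error factor* of a method with output $\widehat V$ is the least $\mathcal E$ such that

$$\|\widehat V-V\|\le\mathcal E\,\|V^0-V\|_\infty\quad\text{for all continuous }\psi\text{ and }V^0.\tag{1.4}$$

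We count the sweeps needed for $\mathcal E\le\varepsilon$ in the regime

$$c,\ T\text{ fixed},\qquad L:=\log(1/\varepsilon)\to\infty,\qquad L/\tau\to0,\tag{1.5}$$

which includes every tolerance that is a fixed positive power of $\Delta x$. Define

$$k_*(s)=2\cdot3^{-3/4}s^{1/4}L^{3/4}.$$

Iteration (1.3) needs asymptotically $2\sqrt{\tau L}$ sweeps. A Robin algorithm with the same LCP matrix needs $k_*(\tau)$, which replaces the factor $\Delta x^{-1}$ by $\Delta x^{-1/2}$. Our main result is that $k_*(\tau)$ is asymptotically optimal among all consistent linear methods in the sense of Definition 4.1. We know of no earlier lower bound of this kind for a contact problem.

Several ingredients are classical. The upper bound for (1.3) is a counterpart of the estimate of Giladi and Keller [7] with an overlap of one cell. The Robin algorithm is a Peaceman–Rachford splitting [12] with parameters of Chebyshev type [9]. Splittings over a whole time interval appear in the LATIN method [10] and in [4], and their square-root dependence on conditioning is known in optimization [8]. The lower bound adapts the symmetrization of polynomials in Boolean variables [13, 15] and the approximation of monomials by lower degree polynomials [14]. It also uses the principle that a rapidly switching boundary acts as a Robin boundary [11].

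Section 2 analyzes (1.3) and identifies its continuum limit. Section 3 presents the Robin algorithm, and section 4 proves its optimality. In these sections time integration is exact. Section 5 treats the implicit Euler method, and section 6 concludes.

## 2. Convergence analysis for the original iteration.

The matrix $H$ is positive definite, has nonpositive off-diagonal entries, and satisfies $H\mathbf 1\ge\mathbf 1$. We use the following standard property of such matrices.

**Lemma 2.1** (see [3, section 3.11]). *The solution $Y(v)$ of $0\le y-\psi\perp Hy-v\ge0$ is the least vector satisfying $y\ge\psi$ and $Hy\ge v$.*

Since $Y(v')+|v-v'|_\infty\mathbf 1$ satisfies these inequalities, we have

$$|Y(v)-Y(v')|_\infty\le|v-v'|_\infty.\tag{2.1}$$

**2.1. The boundary kernel.** The eigenvectors of $D$ are $\varphi^{(j)}=(\sin(j\pi q\Delta x))_{q=1}^Q$, with eigenvalues $d_j=4\sin^2(j\pi\Delta x/2)$. If $V$ solves (1.2a) with $V_0=a(t)\varphi^{(j)}$, then

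$$H^{-1}V_1=(\mu_j*a)\varphi^{(j)},\qquad \mu_j(t)=\frac{e^{-d_jt}(e^{-tD})_{11}}{1+d_j/2}\in[0,1].$$

The Laplace transform of this kernel is $\widehat\mu_j(z)=r(z+d_j)/(1+d_j/2)$, where $r(z)=[(zI+D)^{-1}]_{11}$. Solving the three-term recurrence gives, for $z=4\sinh^2(\vartheta/2)$,

$$r(z)=\frac{\sinh Q\vartheta}{\sinh(Q+1)\vartheta},\qquad 1-r(z)=\sqrt z\,\frac{\cosh(Q+\frac12)\vartheta}{\sinh(Q+1)\vartheta}.\tag{2.2}$$

In particular, $\mu_j$ has total mass less than one. We omit the index when $j=1$. Since $Q^2\asymp\tau$ and $d\le\pi^2cT/\tau$, it follows that

$$1-\widehat\mu(z)\sim\sqrt z\qquad\text{if }z\to0\text{ and }z\tau\to\infty.\tag{2.3}$$

For lower bounds we use the functional

$$\Theta(V)=2\Delta x^2\sum_{i=1}^Q\varphi_i\,\varphi^\top V_i(\tau).$$

It satisfies $|\Theta(V)|\le\|V\|$, because $|\varphi|^2=1/(2\Delta x)$. If $V$ solves (1.2a) with $V_0=a(t)\varphi$, then

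$$\Theta(V)=\int_0^\tau a(t)\varpi(t)\,dt,\qquad\varpi(t)=\Delta x\sin(\pi\Delta x)e^{-2d(\tau-t)}.\tag{2.4}$$

The function $\tau\varpi$ lies between two positive constants that depend only on $cT$. Define

$$F_0=1,\qquad F_n=\mu*F_{n-1},\qquad G_n=\int_0^\tau F_n\varpi\,dt.$$

Thus $F_n(t)$ is the mass of the convolution power $\mu^{*n}$ on $[0,t]$, and $G_n$ decreases to zero.

**Lemma 2.2.** *If $n^2/\tau\to\infty$ and $n/\tau\to0$, then $\log G_n\sim-n^2/(4\tau)$.*

*Proof.* We use Cramér's change of measure. Put $\nu=n^2/\tau$. By (2.3), for each fixed $\beta>0$,

$$\widehat\mu(\beta\nu/\tau)^n=\exp\big(-\nu(\sqrt\beta+o(1))\big).\tag{2.5}$$

The inequality $F_n(\tau)\le e^{\beta\nu}\widehat\mu(\beta\nu/\tau)^n$ with $\beta=1/4$ gives the upper bound.

For the lower bound, fix $s\in(0,1)$ and $0<\delta<1-s$, and let $\beta=1/(4s^2)$. Consider the probability measure proportional to $e^{-\beta\nu t/\tau}\mu^{*n}(dt)$. By (2.5), for fixed $|u|<\beta$ the mean of $e^{-u\nu t/\tau}$ under this measure is $\exp(\nu(\sqrt\beta-\sqrt{\beta+u}+o(1)))$. The derivative of the square root at $\beta$ equals $s$. Markov's inequality, with small $u$ of either sign, therefore shows that $|t/\tau-s|<\delta$ with probability tending to one. Hence, eventually,

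$$F_n((s+\delta)\tau)\ge\tfrac12e^{\beta\nu(s-\delta)}\widehat\mu(\beta\nu/\tau)^n=\exp\Big(-\nu\Big(\frac1{4s}+\beta\delta+o(1)\Big)\Big).$$

Since $F_n$ is increasing, $G_n$ is at least a fixed positive multiple of the left-hand side. Let $\delta\to0$ and then $s\to1$. ∎

**2.2. Convergence of iteration (1.3).**

**Theorem 2.3.** *For iteration* (1.3), *the following statements hold.*

1. *After $k$ sweeps, $G_k/2\le\mathcal E\le\exp((2\cosh\vartheta-2)\tau-k\vartheta)$ for every $\vartheta>0$.*
2. *In the regime* (1.5), *the least $k$ with $\mathcal E\le\varepsilon$ is asymptotic to $2\sqrt{\tau L}=2\sqrt{cTL}/\Delta x$.*

*Proof.* Let $e^k=V^k-V$, normalize $\|e^0\|_\infty=1$, and put $\lambda=2\cosh\vartheta-2$. Suppose that $|e_1^k(t)|_\infty\le e^{\lambda t-k\vartheta}$, as is true for $k=0$. By (2.1), $e_0^{k+1}$ obeys the same bound. The function $e^{\lambda t-(k+i)\vartheta}\mathbf 1$ is a supersolution of (1.2a), so it bounds $e_i^{k+1}$ in modulus. Induction gives the upper bound.

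For the lower bound take $\psi=-\mathbf 1$, so that $V=0$. Choose $V_1^0=\varphi$ and all other rows of $V^0$ zero. The constraint is never active, and $V_0^k=F_{k-1}\varphi/(1+d/2)$. Since $d\le2$, we get $\Theta(V^k)\ge G_k/2$.

Statement 2 follows by choosing $\vartheta=\sqrt{L/\tau}$ and using Lemma 2.2. ∎

The scale $k\asymp1/\Delta x$ also governs the iteration for a fixed obstacle. To describe this, return to the original time variable and let $\Gamma=(0,1)\times(0,T]$. Let $P_\ell$ act on $a(t)\sin(j\pi x_2)$ by multiplying the Laplace transform of $a$ by

$$\exp(-\ell\,\zeta_j\coth\zeta_j),\qquad\zeta_j=\sqrt{j^2\pi^2+z/c}.$$

Here $\zeta_j\coth\zeta_j$ is the Dirichlet-to-Neumann symbol of (1.1). Appendix A shows that $P_\ell$ is a sub-Markov Feller semigroup on $C_0(\Gamma)$ and proves the next theorem. Let $\Xi$ be the associated Markov process, with reward zero after killing.

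**Theorem 2.4.** *Let $\psi$ be sampled from a continuous function on $\overline\Gamma$ that is nonpositive where $t=0$ or $x_2\in\{0,1\}$, and let $V^0=0$. If $\Delta x\to0$, $k\ge1$, and $k\Delta x\to\ell<\infty$, then the boundary values $V_0^k$ converge uniformly to*

$$y_\ell(x_2,t)=\sup_{\varsigma\le\ell}\mathbb E_{(x_2,t)}\,\psi_+(\Xi_\varsigma),$$

*where $\psi_+=\max\{\psi,0\}$ and the supremum is over stopping times.*

**Note.** The scaled iteration index acts as a budget of boundary local time in an optimal stopping problem. In particular, after $o(1/\Delta x)$ sweeps the boundary values are still asymptotically equal to $\psi_+$.

## 3. The Robin algorithm and its convergence analysis.

**3.1. Description of the algorithm.** Fix $\gamma>0$ and a symmetric positive definite matrix $W$. We take $W=H$ until section 5. Let

$$p_k=\tanh\gamma\,\coth((2k-1)\gamma).$$

In sweep $k$, first solve at every time the LCP

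$$0\le y^k-\psi\perp w^k\ge0,\qquad w^k=\partial V^{k-1}+p_kW(y^k-V_0^{k-1}).\tag{3.1a}$$

Then obtain $V^k$ from (1.2a) with the Robin condition

$$\partial V^k+p_kWV_0^k=w^k+p_kWy^k.\tag{3.1b}$$

The output after $k$ sweeps is the running average

$$\widehat V=\frac{\sum_{j=1}^k\omega_jV^j}{\sum_{j=1}^k\omega_j},\qquad\omega_j=\frac{2\sinh4j\gamma}{\sinh2\gamma}.\tag{3.1c}$$

*Remark* 3.1 (cost of a sweep). For $W=H$, dividing $w^k$ by $p_k$ gives an LCP with the same matrix as in (1.3). Write (1.2a) as $\dot X=-\mathcal AX+EV_0$, where $X=(V_1,\dots,V_Q)$ and $E^\top X=V_1$. Eliminating $V_0^k$ from (3.1b) gives an ODE with the constant matrix $-\mathcal A+EH^{-1}E^\top/(1+p_k)$. This matrix is symmetric negative definite, because $\mathcal A\succ0$, $\mathcal A\succeq EE^\top$, and $H\succeq I$. The Laplace inversion of [16] therefore still applies.

**3.2. Convergence of algorithm (3.1).** Put $\kappa=\cosh^2\gamma$ and $|v|_*^2=v^\top W^{-1}v$. For a grid function $e$, define

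$$v(e)=We_0-\partial e,\qquad\mathcal S(e)=e_0^\top v(e)-\kappa|v(e)|_*^2.$$

**Lemma 3.1.** *At every time, the errors $e^j=V^j-V$ satisfy*

$$2\sum_{j=1}^k\omega_j\mathcal S(e^j)\le|v(e^0)|_*^2.$$

*Proof.* Let $\alpha_j=\cosh((2j-1)\gamma)/\cosh\gamma$ and $\beta_j=\sinh((2j-1)\gamma)/\sinh\gamma$, so that $p_j=\alpha_j/\beta_j$. Set

$$\xi_j^-=\alpha_jWe_0^{j-1}-\beta_j\partial e^{j-1},\qquad\xi_j^+=\alpha_jWe_0^j+\beta_j\partial e^j.$$

With $\delta y=y^j-V_0$ and $\delta w=w^j-\partial V$, equations (3.1a)–(3.1b) give $\xi_j^\pm=\alpha_jW\delta y\pm\beta_j\delta w$. Complementarity implies $\delta y^\top\delta w\le0$, and hence $|\xi_j^+|_*\le|\xi_j^-|_*$. The addition formulas for hyperbolic functions give

$$\xi_j^++\xi_{j+1}^-=2\cosh(2j\gamma)\,v(e^j),\qquad
\xi_j^+-\xi_{j+1}^-=\frac{4\sinh2j\gamma}{\sinh2\gamma}\big(We_0^j-\kappa v(e^j)\big).$$

Taking the $W^{-1}$ inner product of these vectors, we obtain

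$$2\omega_j\mathcal S(e^j)=|\xi_j^+|_*^2-|\xi_{j+1}^-|_*^2\le|\xi_j^-|_*^2-|\xi_{j+1}^-|_*^2.$$

Sum over $j$ and use $\xi_1^-=v(e^0)$. ∎

**Theorem 3.2.** *For algorithm* (3.1) *with $W=H$, the following statements hold.*

1. *For every $\gamma>0$, with $\lambda=\sinh^4\gamma/\cosh^2\gamma$,*
$$\mathcal E\le\frac{\sqrt{\Delta x}\,\cosh^2\gamma}{\sinh\gamma}\,\frac{e^{\lambda\tau}}{\sinh2k\gamma}.\tag{3.2}$$
2. *In the regime* (1.5), *the choice $\gamma=(L/(3\tau))^{1/4}$ gives $\mathcal E\le\varepsilon$ after $(1+o(1))k_*(\tau)$ sweeps.*

*Proof.* For $W=H$ we have $v(e)=e_1$ and $|e_1|_*\le|e_1|$. Note that $\lambda=\kappa+\kappa^{-1}-2$. If $e$ solves (1.2a), then the inequality $2e_i^\top e_{i+1}\le\kappa^{-1}|e_i|^2+\kappa|e_{i+1}|^2$ gives

$$\frac12\frac d{dt}|e|^2\le e_0^\top e_1-2|e|^2+2\sum_{i=1}^{Q-1}e_i^\top e_{i+1}\le\mathcal S(e)+\lambda|e|^2.\tag{3.3}$$

Let $R=\sum_{j=1}^k\omega_j|e^j|^2$. By Lemma 3.1,

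$$\dot R\le2\lambda R+|v(e^0)|_*^2,\qquad R(0)=0.$$

Moreover,

$$\sum_{j=1}^k\omega_j=\frac{2\sinh(2k\gamma)\sinh(2(k+1)\gamma)}{\sinh^22\gamma}.$$

Gronwall's and Jensen's inequalities now yield

$$\|\widehat V-V\|^2\le\frac{\Delta x^2\sinh^22\gamma}{4\lambda\sinh^22k\gamma}\;e^{2\lambda\tau}\max_t|v(e^0)|_*^2.\tag{3.4}$$

Since $|v(e^0)|_*^2\le Q\|e^0\|_\infty^2$, this proves (3.2).

For the stated $\gamma$, we have $\gamma\to0$ and $\lambda\tau\sim L/3$. The first factor in (3.2) is asymptotic to $(3cT/L)^{1/4}$ and tends to zero. It therefore suffices that $2k\gamma\ge\lambda\tau+L$, and $(\lambda\tau+L)/(2\gamma)\sim k_*(\tau)$. ∎

*Remark* 3.2 (size of the gain). The experiments of [16] use $cT=0.008$. For $\Delta x=0.025$ this gives only $\tau=12.8$. For $\Delta x=1/512$ and $\varepsilon=\Delta x^2/50$, the leading terms in Theorems 2.3 and 3.2 are about 371 and 48. These are values of the asymptotic formulas, not measured iteration counts.

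## 4. Optimality of the algorithm.

We now allow any linear computation between sweeps, at no cost.

**Definition 4.1.** A *linear method with $k$ sweeps* computes, for $j=1,\dots,k$,

$$q^j=\mathcal L_j(\psi,V^0,g^1,\dots,g^{j-1}),\qquad0\le g^j(t)\perp M_jg^j(t)+q^j(t)\ge0,$$

and returns the interior values $\widehat V=\mathcal L(\psi,V^0,g^1,\dots,g^k)$. Here the $M_j\in\mathbb R^{Q\times Q}$ are P-matrices, the $\mathcal L_j$ are bounded linear maps between vector-valued $L^2(0,\tau)$ spaces, and $\mathcal L$ is a bounded linear map from such a space to continuous functions. They may depend on $Q,\tau,k$, but not on $\psi$ or $V^0$. The method is *consistent* if, when started from $V^0=V$, every sweep returns the exact gap and flux:

$$g^j=V_0-\psi,\qquad M_jg^j+q^j=\partial V.$$

Both (1.3) and (3.1) are consistent linear methods. The class also permits relaxation, momentum, Chebyshev acceleration, and exact Dirichlet-to-Neumann operators.

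**Theorem 4.2.** *For consistent linear methods, the following statements hold.*

1. *Let $m=\lceil\sqrt n\rceil$ and $n>k+2m$. Every method with $k$ sweeps satisfies*
$$\mathcal E\ge\frac{G_n-G_{2n}}3\exp\Big(-\frac{(k+2m)^2}{n-k-2m}\Big).\tag{4.1}$$
2. *In the regime* (1.5), *the least number of sweeps for which some method has $\mathcal E\le\varepsilon$ is asymptotic to*
$$k_*(\tau)=\frac2{3^{3/4}}\,\frac{(cT)^{1/4}L^{3/4}}{\sqrt{\Delta x}}.$$

*Proof.* Assume $\mathcal E<\infty$. We first note that (1.4) extends to bounded measurable $\psi$ and $V^0$. The solution of a P-matrix LCP is a globally Lipschitz function of its input [16, Lemma 2.1]. Thus the output of the method depends continuously on its $L^2$ data. By Gronwall's inequality, so does the exact solution, uniformly at interior nodes and in $L^2$ at the boundary. It remains to approximate $\psi$ and $V^0-V$ in $L^2$ by continuous functions, without increasing $\|V^0-V\|_\infty$.

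*Part A: a family of obstacles.* Divide $[0,\tau]$ into $N$ equal cells, and let $\sigma(t)$ take the value $\sigma_i\in\{0,1\}$ on cell $i$. Let $V^\sigma$ solve (1.2a) with $\partial V^\sigma=\sigma\mathbf 1$, and put

$$\psi^\sigma=V_0^\sigma-(1-\sigma)\mathbf 1.$$

Then $V^\sigma$ solves (1.2) with gap $(1-\sigma)\mathbf 1$ and flux $\sigma\mathbf 1$. Complementarity is strict at all times.

For small $\delta>0$, the solution for the obstacle $\psi^\sigma+\delta\varphi$ is therefore $V^\sigma+\delta U^\sigma$, where $U^\sigma$ solves (1.2a) with $U_0^\sigma=\varphi$ when $\sigma=1$ and $\partial U^\sigma=0$ when $\sigma=0$. Explicitly,

$$U_0^\sigma=a_\sigma\varphi,\qquad a_\sigma=\sigma+(1-\sigma)\,\mu*a_\sigma.\tag{4.2}$$

Successive substitution gives $0\le a_\sigma\le1$, so $\|U^\sigma\|_\infty\le1$ by the maximum principle.

Run the method with obstacle $\psi^\sigma+\delta\varphi$ and initial guess $V^\sigma$. At $\delta=0$, consistency says that each LCP has the strictly complementary solution above. Its solution map is locally linear there, with derivative $-(1-\sigma(t))M_j^{-1}$. Global Lipschitz continuity, dominated convergence, and induction show that $g^j$ has an $L^2$ derivative $\widetilde g^j$ with respect to $\delta$ at zero, given by

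$$\widetilde g^j=-(1-\sigma)M_j^{-1}\mathcal L_j(\varphi,0,\widetilde g^1,\dots,\widetilde g^{j-1}).$$

Thus $\widetilde g^j$ is a polynomial of degree at most $j$ in $\sigma_1,\dots,\sigma_N$, with coefficients in $L^2$. The derivative of $\Theta(\widehat V)$ is consequently a real polynomial $\Pi(\sigma)$ of degree at most $k$. By (1.4), $\widehat V=V^\sigma$ at $\delta=0$. Dividing (1.4) by $\delta$ and letting $\delta\to0$, we obtain

$$|\Pi(\sigma)-\Theta(U^\sigma)|\le\mathcal E\qquad\text{for all }\sigma\in\{0,1\}^N.\tag{4.3}$$

*Part B: averaging.* Choose the $\sigma_i$ independently, equal to $0$ with probability $x\in[0,1]$. Then $\mathbb E\Pi(\sigma)$ is a polynomial in $x$ of degree at most $k$. The $i$th term in the Neumann series of (4.2) is

$$\int_{t=t_0>t_1>\dots>t_i>0}\sigma(t_i)\prod_{l=1}^i\big[(1-\sigma(t_{l-1}))\,\mu(t_{l-1}-t_l)\big]\,dt_1\cdots dt_i.$$

When $t_0,\dots,t_i$ lie in distinct cells, the random factor has mean $(1-x)x^i$. The volume of the remaining configurations tends to zero as $N\to\infty$, and the whole term is at most $\tau^i/i!$. Hence, uniformly in $x$,

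$$\mathbb E\Theta(U^\sigma)\to\sum_{i\ge0}(1-x)x^iG_i=G_0-f(x),\qquad f(x):=\sum_{i\ge1}(G_{i-1}-G_i)x^i.$$

By (4.3),

$$\mathcal E\ge\inf_{\deg P\le k}\ \max_{0\le x\le1}|f(x)-P(x)|.\tag{4.4}$$

*Part C: the proof of* (4.1). Substitute $x=\cos^2(\phi/2)$. Then $P$ becomes a trigonometric polynomial of degree at most $k$. All Fourier coefficients of $x^i$ are nonnegative, and for $0\le j<i$ the $j$th one is

$$4^{-i}\binom{2i}{i+j}=4^{-i}\binom{2i}{i}\prod_{l=1}^j\frac{i-j+l}{i+l}\ge\frac1{2\sqrt i}\,e^{-j^2/(i-j)}.$$

Pair $f-P$ with the Fejér kernel shifted to frequency $k+m$. This kernel has mean modulus one. Its coefficients $(1-|j-k-m|/m)_+$ are supported in $k<j<k+2m$ and sum to $m$. The pairing annihilates $P$, and every term of $f$ contributes nonnegatively. Keeping only $n<i\le2n$ gives (4.1), since $m/(2\sqrt{2n})\ge1/3$.

*Part D: the asymptotic count.* Fix $0<\alpha<1$, and take $k=\lfloor\alpha k_*(\tau)\rfloor$ and $n=\lfloor2\sqrt{\tau L/3}\rfloor$. In the regime (1.5), we have $m=o(k)$, $k=o(n)$, and $k^2/n\sim2\alpha^2L/3$. Lemma 2.2 gives $\log(G_n-G_{2n})\sim-L/3$. Thus

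$$\log\mathcal E\ge-\big(1+2\alpha^2+o(1)\big)L/3>-L$$

for every method with at most $k$ sweeps. Theorem 3.2 supplies the matching upper bound. ∎

*Remark* 4.1 (scope of the lower bound). The proof is unchanged if each sweep solves finitely many consistent LCPs at each time, since the degree still rises by at most one per sweep. The theorem does not cover coefficients computed from the iterates, as in Krylov or Anderson acceleration, or linear solves adapted to the current contact set, as in Newton's method. It is a worst-case statement over obstacles, and particular obstacles may be easier.

## 5. Generalization to the implicit Euler method.

The obstacles of section 4 switch arbitrarily fast, so we now examine what remains on a time grid. Let $\eta=\tau/J$ and replace $\dot V_i$ in (1.2a) by $(V_i-V_i^-)/\eta$, where the minus sign denotes the previous time level. Condition (1.2b), the error factor, and Definition 4.1 now refer to the levels $\eta,2\eta,\dots,J\eta$. Put

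$$b=\frac2{1+\sqrt{1+4\eta}},\qquad\text{so that}\quad\eta b^2=1-b,\quad\tfrac13\min\{J,\tau\}\le b^2\tau\le\min\{J,\tau\}.$$

**Theorem 5.1.** *Let $c,T$ be fixed, $L\to\infty$, and $L=o(\min\{J,\tau\})$. The least number $K$ of sweeps for which a consistent linear method has $\mathcal E\le\varepsilon$ satisfies*

$$(1-o(1))\,k_*(b^2\tau)\le K\le(1+o(1))\,k_*(\min\{\tau,8J\}).\tag{5.1}$$

*In particular, $K\asymp\min\{J,\tau\}^{1/4}L^{3/4}$, and $K\sim k_*(\tau)$ if $\eta\to0$.*

**Note.** In this regime $O(J^{1/4}L^{3/4})$ parallel sweeps replace $J$ sequential steps, however fine the spatial mesh is.

*Proof. Part A: the lower bound.* The kernel $\mu$ becomes a measure on $\{0,\eta,2\eta,\dots\}$ with Laplace transform $\widehat\mu((1-e^{-\eta z})/\eta)$. Expanding in powers of $e^{-\eta z}$ shows that it is nonnegative. Its atom at zero has mass $m_0=\widehat\mu(1/\eta)$. Remove this atom and divide by $1-m_0$, obtaining a measure $\mu'$ of mass less than one. Since $\sigma$ takes only the values 0 and 1, equation (4.2) is equivalent to

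$$a_\sigma=\sigma+(1-\sigma)\,\mu'*a_\sigma.$$

Use one independent variable $\sigma_i$ for each level. No term of the Neumann series visits a level twice, so the averaging in section 4 is now exact. This proves (4.1) with $G_n$ defined from $\mu'$. The integral (2.4) becomes a sum whose weights lie between fixed positive multiples of $1/J$.

For $z=1/\eta$ in (2.2), we have $b=1-e^{-\vartheta}$ and

$$1-r(1/\eta)=b\,\frac{1+e^{-(2Q+1)\vartheta}}{1-e^{-(2Q+2)\vartheta}}\ge b.\tag{5.2}$$

This is asymptotic to $b$, because $Q\vartheta\ge Qb\to\infty$. By (2.2), $1-r(z)$ increases and $(1-r(z))/\sqrt z$ decreases. Together with $d\eta\to0$ and $d=o(b)$, this gives $1-m_0\sim b$.

Let $\tau'=b^2\tau$, and suppose that $\nu=n^2/\tau'\to\infty$ and $n/\tau'\to0$. For $z=\beta\nu/\tau$ we have $z\to0$, $\eta z\to0$, and $z\tau\to\infty$. By (2.3),

$$1-\widehat{\mu'}(z)\sim\sqrt z/b=\sqrt\beta\,n/\tau'.$$

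Thus (2.5) holds for $\mu'$, and the proof of Lemma 2.2 gives $\log G_n\sim-n^2/(4\tau')$. Part D of the proof of Theorem 4.2, with $\tau'$ in place of $\tau$, gives the lower bound in (5.1).

*Part B: the upper bound $k_*(\tau)$.* Use (3.1) with $W=H$. Lemma 3.1 is unchanged, and (3.3) becomes

$$\frac{|e|^2-|e^-|^2}{2\eta}\le\mathcal S(e)+\lambda|e|^2.\tag{5.3}$$

If $2\lambda\eta<1$, then (3.4) holds with $e^{2\lambda\tau}$ replaced by $(1-2\lambda\eta)^{-J}$. For the parameter in Theorem 3.2, $\lambda\eta\sim L/(3J)\to0$, so the asymptotic count is the same.

*Part C: the upper bound $k_*(8J)$.* In the notation of Remark 3.1, define

$$\mathcal D(V)=V_0^\top HV_0-2V_0^\top V_1+X^\top\mathcal AX\ge0,\qquad Z(s)=H-E^\top(sI+\mathcal A)^{-1}E.$$

Then $y^\top Z(s)y$ is the minimum of $\mathcal D(V)+s|V|^2$ subject to $V_0=y$. The matrix $Z(s)$ has eigenvectors $\varphi^{(j)}$ and eigenvalues $d_j/2+1-r(d_j+s)$. Put $Z=Z(1/\eta)$. The monotonicity properties in Part A and (5.2) give

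$$Z(\alpha^2/\eta)\succeq\alpha Z\quad(0<\alpha\le1),\qquad Z\succeq bI.\tag{5.4}$$

We use (3.1) with $W=2Z$, which is the time-stepping matrix $M^h$ of [16, (1.4b)]. Put $\rho=\sinh^2\gamma$ and assume $\rho<1/4$.

Let $e$ solve the discrete heat equation, and write $y=e_0$, $w=\partial e$. For every grid function $U$,

$$U_0^\top w=\mathcal D(e,U)+\eta^{-1}\sum_{i=1}^Q(e_i-e_i^-)^\top U_i,$$

where $\mathcal D(\cdot,\cdot)$ is the associated bilinear form. First take $U=e$. Then take the minimizing extension of $Z^{-1}w$ and apply the Cauchy–Schwarz inequality. The results are

$$y^\top w=\mathcal D(e)+\frac{|e|^2-|e^-|^2+|e-e^-|^2}{2\eta},\qquad w^\top Z^{-1}w\le\mathcal D(e)+\frac{|e-e^-|^2}\eta.$$

By (5.4) with $\alpha=4\rho$, we also have $4\rho\,y^\top Zy\le\mathcal D(e)+16\rho^2|e|^2/\eta$. Expanding $\mathcal S$ and using these three relations gives

$$\begin{aligned}\mathcal S(e)&=(1+2\rho)y^\top w-2\rho\,y^\top Zy-\tfrac12(1+\rho)w^\top Z^{-1}w\\&\ge(1+2\rho)\Big(\frac{|e|^2-|e^-|^2}{2\eta}-\frac{8\rho^2}\eta|e|^2\Big).\end{aligned}$$

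Together with Lemma 3.1, this yields the discrete version of (3.4) with $\lambda=8\rho^2/\eta$.

It remains to control the initial term. Perform one preliminary sweep,

$$0\le y^0-\psi\perp w^0\ge0,\qquad w^0=Zy^0-E^\top(I+\eta\mathcal A)^{-1}(X^0)^-,$$

where $X^0$ is the interior part of the initial guess, set to zero at time zero. Use $(y^0,w^0)$ in place of $(V_0^0,\partial V^0)$ in (3.1a). This sweep is consistent. Its errors satisfy $\delta w=Z\delta y-\chi$, where $\chi=E^\top(I+\eta\mathcal A)^{-1}(X^0-X)^-$.

The matrix $I+\eta\mathcal A$ has a nonnegative inverse and maps the vector with rows $(1-(1-b)^i)\mathbf 1$ to a vector that is at least $\mathbf 1$. Hence $|\chi|_\infty\le b\|V^0-V\|_\infty$. Complementarity gives $\delta y^\top Z\delta y\le\chi^\top Z^{-1}\chi$. The initial term in Lemma 3.1 is therefore

$$|Z\delta y+\chi|_*^2\le2\chi^\top Z^{-1}\chi\le2bQ\|V^0-V\|_\infty^2.$$

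Since $b\eta\Delta x\le\sqrt{cT/J}$, we conclude that after $k+1$ sweeps

$$\mathcal E^2\le\frac{(1+\rho)\sqrt{cT/J}}{4\rho}\,\frac{(1-16\rho^2)^{-J}}{\sinh^22k\gamma}.$$

Choose $\gamma=(L/(24J))^{1/4}$. The first factor tends to zero, and $(1-16\rho^2)^{-J/2}=e^{(1+o(1))L/3}$. Thus $k\sim2L/(3\gamma)=k_*(8J)$ suffices. ∎

## 6. Conclusions.

For the finite difference Signorini problem on the square, we have determined the worst-case number of sweeps of the Wu–Chen iteration and of the best consistent linear method in the regime (1.5). Their mesh factors are $\Delta x^{-1}$ and $\Delta x^{-1/2}$, and Robin conditions attain the optimal constant. The obstruction is that each sweep raises by at most one the degree of the linearized iterate as a polynomial in the contact pattern.

Two questions remain open. The bounds (5.1) do not determine the constant for implicit Euler when $\eta$ stays away from zero. We also do not know how much can be gained by choosing the coefficients from the iterates while keeping the heat solves independent of the contact set.

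## Appendix A. Proof of Theorem 2.4.

We use the original time variable. Let $\mathcal K$ map the boundary values $V_0$ in (1.2a) to $V_1$, and put $P=H^{-1}\mathcal K$. Both operators are positive contractions in the maximum norm. The boundary iterates satisfy $y^{k+1}=Y(\mathcal Ky^k)$, with $y^0=0$. By Lemma 2.1 they are nonnegative and increasing, and they do not change if $\psi$ is replaced by $\psi_+$. We may thus assume $0\le\psi\in C_0(\Gamma)$.

By (2.2), for fixed $j$ and $z\ge0$,

$$\widehat\mu_j(z\Delta x^2/c)=1-\Delta x\,\zeta_j\coth\zeta_j+o(\Delta x).$$

Pointwise convergence of the Laplace transforms of subprobability measures implies their vague convergence [5, section XIII.1]. Hence

$$P^nu\to P_\ell u\quad\text{uniformly, whenever }n\Delta x\to\ell,\tag{A.1}$$

for $u=a(t)\sin(j\pi x_2)$ with $a$ continuous and $a(0)=0$. Finite sums of these functions are dense in $C_0(\Gamma)$. Thus $P_\ell$ extends to a positive contraction, and (A.1) holds on all of $C_0(\Gamma)$. The semigroup property and strong continuity follow from the multipliers.

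Define $B_nu=\max\{\psi,P^nu\}$ and $\delta_n=\max_{j\le n}\|P^j\psi-\psi\|_\infty$. We claim that

$$y^{nm+1}\ge B_n^m\psi,\qquad y^{nm}\le B_n^m\psi+\delta_n.\tag{A.2}$$

The first inequality follows from $y^{k+1}\ge\max\{\psi,Py^k\}$. For the second, put $u^0=\psi$ and $u^{in+j}=P^jB_n^i\psi$ for $1\le j\le n$. Then

$$u^k+\delta_n\ge\psi,\qquad H(u^{k+1}+\delta_n)\ge\mathcal K(u^k+\delta_n).$$

Lemma 2.1 and induction give $y^k\le u^k+\delta_n$, and $u^{nm}\le B_n^m\psi$. This proves (A.2).

Fix $m$, and let $b_m$ be the result of applying $u\mapsto\max\{\psi,P_{\ell/m}u\}$ to $\psi$ a total of $m$ times. Put $\epsilon_m=\sup_{s\le\ell/m}\|P_s\psi-\psi\|_\infty$. Use (A.1)–(A.2) with $n=\lfloor(k-1)/m\rfloor$ for the lower bound and $n=\lceil k/m\rceil$ for the upper bound. We get, uniformly,

$$b_m-o(1)\le y^k\le b_m+\epsilon_m+o(1).$$

By backward induction, $b_m$ is the optimal stopping value when stopping is restricted to the multiples of $\ell/m$ in $[0,\ell]$. By the strong Markov property, rounding a stopping time up to such a multiple loses at most $\epsilon_m$. Therefore $b_m\le y_\ell\le b_m+\epsilon_m$ as well. Since $\epsilon_m\to0$, the theorem follows. ∎
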